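# Sharp Weight Conditions for Reweighted Low-Rank Factorization in Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted nuclear norms and their factorized forms are widely used in robust principal component analysis (RPCA), and the true singular values are often regarded as the ideal weights. This paper determines which weights give exact recovery. An $n\times n$ matrix of rank $r$ and incoherence $\mu$, with $\mu r$ between $\sqrt n$ and $n$, is corrupted at random positions with density $\rho\asymp n/(\mu r)^2$. The errors have random signs and arbitrary magnitudes. Up to factors $1+o(1)$, every such matrix is recovered if and only if three conditions hold: the coefficient of the first singular value exceeds $\sqrt{\rho n}$, that of the $r$-th is below $n/(\mu r)$, and the common coefficient of the trailing ones exceeds $\frac{3\pi}{8}\sqrt{\rho n}$. Consequently, weighting by the true singular values tolerates more outliers than the nuclear norm exactly when the condition number is below $3\pi/8\approx1.18$. Moreover, one reweighting step can turn an exact solution into a wrong one.

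**Keywords:** robust principal component analysis; weighted nuclear norm; bilinear factorization; reweighting; sharp threshold

## 1 Introduction

RPCA is used to clean images, videos and other data arrays in which some entries are grossly wrong. One observes $M=X^*+S^*\in\mathbb R^{n\times n}$, where $X^*$ has rank $r$ and $S^*$ is sparse, and seeks $X^*$. The standard convex model is
$$\min_X\ \lambda\|X\|_*+\|M-X\|_1. \tag{1}$$
Candès et al. [1] proved that (1) corrects a constant density $\rho$ of randomly placed errors. For random signs, Ganesh et al. [2] allowed any density below one.

If only the standard incoherence $\mu$ is bounded, these theorems apply when $\mu r\lesssim\sqrt n/\log n$. Chen [3] showed that going polynomially further at constant density is as hard as finding planted cliques. For larger $\mu r$, the general guarantees known to us require $\rho\lesssim1/(\mu r)$ [4, 5]. For cluster matrices, the scale $\rho\asymp n/(\mu r)^2$ appears up to constants in [6, 7]. Thus $\mu r\gg\sqrt n$ is the range in which a better penalty has room to correct more errors.

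A popular candidate is the weighted nuclear norm [8], which has a bilinear form [9]. Qin and Zhang [10] factorized four weighted quasi-norms and built an RPCA model on each. With all entries observed, their first model is
$$\min_{A,B\in\mathbb R^{n\times p}}\ \frac\lambda2\left(\|AW^{-1}\|_F^2+\|B\|_F^2\right)+\|M-AB^T\|_1, \tag{2}$$
where $W$ is diagonal and $W_{11}\ge\dots\ge W_{pp}>0$. The penalty imitates the rank when $W$ lists the singular values of $X^*$. They therefore start from the identity and repeatedly set $W=\max\{\Sigma,\epsilon\}$, where $\Sigma$ holds the singular values of the current solution.

No recovery theorem accompanies this scheme. Oh et al. [11] argue that existing nonconvex penalties do not greatly enlarge the recovery range. Gong, Lai and Ma [12] study local optimality for the factorized $\ell_1$ loss without a penalty. The following question seems to be unstudied: *which weights make (2) exact, and are the true singular values among them?*

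Our contributions are the following.

- We give three conditions on the weights, each with a sharp constant, under which (2) returns $X^*$ (Theorem 4.1). The weights may depend on the data, and joint incoherence is not assumed.
- We compute the largest tolerable value of $\rho(\mu r)^2/n$ (Theorem 5.1). It is $64/(9\pi^2)\approx0.72$ for (1) and $1$ for the best weights. For the true singular values it is $1/\kappa^2$, where $\kappa$ is the condition number of $X^*$.
- We prove a null space inequality with different sharp constants for the leading and trailing singular values (Theorem 3.1). Its proof adapts the dual certificate to each perturbation, one scale at a time.
- We show that one large outlier defeats the other three models of [10], whatever their weights (Theorem 4.2).

Three ingredients come from elsewhere. The idea of lowering the norm of a random sign matrix by adding a function of that matrix, and the constant $8/(3\pi)$, occur in the partly heuristic work of Feige and Grinberg [13] on dense graphs. Lemma 3.4 uses the resolvent method of local semicircle laws [14]. Lemma 3.6 uses the column sampling of Frieze, Kannan and Vempala [15].

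Section 2 sets up the model and the probabilistic tools. Section 3 proves the null space inequalities. Section 4 derives the conditions on the weights, and Section 5 applies them to the reweighting algorithm.

## 2 Preliminaries

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|Z\|_{\rm line}$ for the largest $\ell_1$ norm of a row or column of $Z$. The quantity $t_j(X)=\sum_{i>j}\sigma_i(X)$ is the nuclear norm distance from $X$ to the matrices of rank at most $j$.

The operator $P_\Lambda$ keeps the entries in $\Lambda$. The matrices $\Pi_{\mathcal U}$ and $\Pi_I$ are the orthogonal projectors onto a subspace $\mathcal U$ and onto the coordinates in $I$.

**Lemma 2.1** ([10, Theorem 4.1]; see also [9]). *If ${\rm rank}(X)\le p$, then*
$$\sum_{i\le p}\frac{\sigma_i(X)}{W_{ii}}=\min_{X=AB^T}\frac12\left(\|AW^{-1}\|_F^2+\|B\|_F^2\right).$$

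We always take $r\le p\le n$. Put $c_i=\lambda/W_{ii}$ for $i\le p$ and $c_i=\infty$ for $i>p$, with $\infty\cdot0=0$. Then $c_1\le\dots\le c_n$. The products $AB^T$ of the minimizers of (2) are exactly the minimizers of
$$\Phi(X)=\|X\|_c+\|M-X\|_1,\qquad \|X\|_c=\sum_ic_i\sigma_i(X). \tag{3}$$

**Definition 2.1.** Let $X^*=U\Sigma V^T=\sum_{i\le r}\sigma_iu_iv_i^T\neq0$ be a compact SVD, and let $K$ be a positive integer. We call $X^*$ *$K$-incoherent* if all rows of $U$ and $V$ have squared norm at most $1/K$. We call it a *block matrix* if $u_i=v_i$ are the normalized indicators of $r$ disjoint sets of size $K$.

In the usual notation $K=n/(\mu r)$, so $r\le n/K$. A block matrix is $K$-incoherent and may have any singular values. We put
$$P=UU^T,\qquad Q=VV^T,\qquad H_\perp=({\rm Id}-P)H({\rm Id}-Q).$$

**Definition 2.2.** The sign matrix $E$ has independent entries, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. Its support is $\Gamma$, and $d=\rho n$. A matrix $S^*$ is *admissible* if $S^*_{ij}=\tau_{ij}E_{ij}$ with $\tau_{ij}\ge0$. The magnitudes $\tau_{ij}$ may depend on $E$ and $X^*$.

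We write $\tilde o(1)$ for a quantity bounded by a deterministic sequence that is $O(\log^{-j}n)$ for every $j$. Throughout, $X^*$ is deterministic and $K$-incoherent, and
$$d=\alpha K^2\ \text{ for a fixed }\alpha>0,\qquad 1/K=\tilde o(1),\qquad\rho=\tilde o(1). \tag{4}$$
Thus $\alpha=\rho(\mu r)^2/n$, and (4) covers $n^{1/2+a}\le\mu r\le n^{1-a}$ for every fixed $a>0$.

"With high probability" (w.h.p.) means with probability tending to one, uniformly in $X^*$. Constants $C$ may depend on fixed parameters such as $\alpha$. We also set
$$\gamma=\frac{3\pi}8,\qquad\xi=K^{-1/20},\qquad m=\left\lfloor\frac n{\xi K}\right\rfloor,$$
so that $r\le m=o(n)$.

We use two facts from matrix analysis. Mirsky's inequality states that $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*$. The pinching inequality states that $\sum_i\|R_iXR_i'\|_*\le\|X\|_*$ when $(R_i)$ and $(R_i')$ are two families of mutually orthogonal projectors.

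We also use the classical Hoeffding, Bernstein, Hanson–Wright, Efron–Stein, symmetrization and contraction inequalities, and the next two results.

**Lemma 2.2** (Talagrand [16]). *Let $x$ have independent coordinates in $[-1,1]$, and let $\Psi$ be convex and $L$-Lipschitz. Then $\Psi(x)$ exceeds its median by more than $Lu$ with probability at most $4e^{-u^2/16}$.*

**Lemma 2.3** (Matrix Chernoff bound [17]). *Let $Z_i$ be independent positive semidefinite matrices of order at most $n$, with $\|Z_i\|\le b$. For fixed $\delta>0$, with probability at least $1-n^{-5}$,*
$$\Big\|\sum Z_i\Big\|\le(1+\delta)\Big\|\sum\mathbb EZ_i\Big\|+Cb\log n.$$

**Lemma 2.4.** *The following hold w.h.p.*

1. *Each row and column of $E$ has $(1+\tilde o(1))d$ nonzero entries. Each $a\times b$ submatrix has at most $2\rho ab+C(a+b)\log n$.*
2. *If $I$ is the support of a column of $E$ and $J$ is the support of a row, then $\|U^T\Pi_I\|^2$ and $\|V^T\Pi_J\|^2$ are at most $\beta:=2\rho+C(\log n)/K$.*
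3. *$\|E\|\le3\sqrt d$. This fails with probability $O(n^{-3})$.*
4. *Fix $\delta>0$, a submatrix, and $a=\tilde o(1)n$ of its rows and of its columns. Let $\Lambda$ consist of the entries of the submatrix in those rows or columns. Then $\|P_\Lambda E\|\le(1+\delta)\sqrt d$.*

*Proof.* Part 1 is the scalar Chernoff bound with a union bound. Part 2 is Lemma 2.3 applied to the outer products of the rows of $U$ and of $V$.

For part 3, apply [18, Corollary 3.12] to the symmetric dilation of $E$. It gives $\mathbb P(\|E\|\ge2.5\sqrt d+u)\le2ne^{-u^2/C}$.

For part 4, let $F$ be a fixed $a\times b$ block of $E$. Then $FF^T$ has mean $\rho b\,{\rm Id}$ and is a sum of independent rank-one terms. W.h.p. all these terms have norm at most $C(\rho a+\log n)$. Lemma 2.3, applied to the truncated terms, gives $\|F\|^2\le(1+\delta)\rho b+\tilde o(1)d$. The matrix $P_\Lambda E$ consists of an $a\times a$ corner and two strips that share no row or column. Its norm is therefore at most $(\sqrt{1+\delta}+o(1))\sqrt d$. ∎

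## 3 Null Space Inequalities

This section bounds how much a perturbation $H$ of $X^*$ can gain by fitting the outliers. Error terms are measured in the norm
$$N(H)=\|H\|_1+K\|H_\perp\|_*.$$

**Lemma 3.1.** *For all $Z$ and $H$, we have $|\langle Z,H\rangle|\le3\|Z\|_{\rm line}N(H)/K$.*

*Proof.* The Schur test gives $\|Z\|\le\|Z\|_{\rm line}$. By incoherence, the entries of $PZ$, $ZQ$ and $PZQ$ are bounded by $\|Z\|_{\rm line}/K$. Now use
$$\langle Z,H\rangle=\langle Z,H_\perp\rangle+\langle PZ+ZQ-PZQ,H\rangle.\qquad∎$$

We call a random matrix *sign-invariant* if its law is unchanged when any row or column is negated.

**Lemma 3.2.** *Let $Y$ be sign-invariant with $\|Y\|_\infty\le2$, and let $R,R'$ be fixed orthogonal projectors. With probability $1-O(n^{-3})$, for all $i,j$,*
$$|(Y-RYR')_{ij}|\le C\log n\,\big(\|e_i-Re_i\|+\|e_j-R'e_j\|\big).$$

*Proof.* Put $x=e_i-Re_i$ and $y=e_j-R'e_j$. The entry equals $x^TYe_j+e_i^TYq-x^TYy$ with $q=y$. Multiply the rows and columns of $Y$ by independent random signs, which preserves its law.

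Hoeffding's inequality in the column signs gives $\|Yy\|_\infty\le C\sqrt{\log n}\,\|y\|$. In the row signs it then gives $|x^TYe_j|\le C\sqrt{\log n}\,\|x\|$ and $|x^TYy|\le C\log n\,\|x\|\|y\|$. Take a union bound and use $\|y\|\le1$. ∎

The next lemma removes the corrupted entries from two estimates.

**Lemma 3.3.** *W.h.p., for all $H$,*
$$N(H)\le C\big(\|P_{\Gamma^c}H\|_1+K\|H_\perp\|_*\big), \tag{5}$$
$$K\|U^THV\|_*\le\|P_{\Gamma^c}H\|_1+\tilde o(1)N(H). \tag{6}$$

*Proof.* Let $\Psi$ be the maximum of $\|P_\Gamma H\|_1$ over all $H$ with $\|H\|_1\le1$ and $\|H_\perp\|_*\le1/(20\sqrt d)$. Symmetrization and contraction give
$$\mathbb E\Psi\le\rho+2\,\mathbb E\max_H\langle E,H\rangle\le\rho+\frac{\mathbb E\|E\|}{10\sqrt d}+2\,\mathbb E\|E-E_\perp\|_\infty.$$
This is at most $0.3+o(1)$ by Lemmas 2.4(3) and 3.2.

By Lemma 3.1, these $H$ satisfy $\|H\|_\infty\le C/K$. Deleting $(i,j)$ from $\Gamma$ lowers $\Psi$ by at most $|H_{ij}|$, where $H$ is a maximizer. The Efron–Stein inequality thus gives ${\rm Var}\,\Psi\le(C/K)\mathbb E\Psi$, so $\Psi\le1/2$ w.h.p. Every $H$ then satisfies $\|H\|_1\le2\|P_{\Gamma^c}H\|_1$ or $\|H\|_1\le20\sqrt d\|H_\perp\|_*$. This proves (5).

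For (6), write $K\|U^THV\|_*=\langle Z,H\rangle$, where $Z=KUOV^T$ and $O$ is orthogonal. Then $\|Z\|_\infty\le1$, so the entries outside $\Gamma$ contribute at most $\|P_{\Gamma^c}H\|_1$.

By Lemma 2.4(2), each row and column of $P_\Gamma Z$ has squared norm at most $K\beta$. The entries of $P_\Gamma Z$ of size at most $\sqrt\beta$ contribute at most $\sqrt\beta\|H\|_1$. The others form a matrix of line norm at most $K\sqrt\beta$. By Lemma 3.1 they contribute at most $3\sqrt\beta N(H)$. ∎

The norm of $E$ is about $2\sqrt d$. A uniformly small change of its entries lowers the norm to about $\gamma\sqrt d$.

**Lemma 3.4.** *Fix $\delta>0$. There is a sign-invariant matrix $Y=Y(E)$ with $\|Y\|_\infty\le2$ such that, w.h.p.,*
$$\|Y\|\le(\gamma+\delta)\sqrt d,\qquad\|Y-E\|_\infty=\tilde o(1).$$
*Moreover, $\|E\|_*/(n\sqrt d)\to1/\gamma$ in probability.*

*Proof.* Let
$$\mathcal A=\frac1{\sqrt d}\begin{bmatrix}0&E\\E^T&0\end{bmatrix},\qquad G=(z-\mathcal A)^{-1},\qquad|z|=6.$$
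Superscripts denote resolvents of the principal submatrices with the indicated indices deleted. On the event $\|\mathcal A\|\le3$, all these resolvents have norm at most $1/3$.

Let $a_x$ be column $x$ of $\mathcal A$, without the deleted coordinates. For $x$ and $y$ in opposite halves of the index set, the Schur complement formulas read
$$G_{xx}=\frac1{z-a_x^TG^{(x)}a_x},\qquad G_{xy}=G_{xx}G^{(x)}_{yy}\big(\mathcal A_{xy}+a_x^TG^{(xy)}a_y\big). \tag{7}$$
Each concentration bound below is applied conditionally on the relevant submatrix and fails with probability at most $n^{-10}$. So the bounds hold together for all indices and for $n$ equally spaced values of $z$. They extend to the whole circle with error $O(1/n)$.

*Off-diagonal entries.* For a fixed vector $v$, Bernstein's inequality gives
$$|a_x^Tv|\le C\sqrt{\frac{\log n}n}\,\|v\|+\frac{C\log n}{\sqrt d}\|v\|_\infty.$$
Applying this to $a_y$ and the rows of $G^{(xy)}$ yields $\|G^{(xy)}a_y\|_\infty\le C(\log n)/\sqrt d$. Also $\|G^{(xy)}a_y\|\le1$. A second application gives
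$$|a_x^TG^{(xy)}a_y|\le C\sqrt{\frac{\log n}n}+\frac{C\log^2n}d=\frac{\tilde o(1)}{\sqrt d}. \tag{8}$$

*Diagonal entries.* Consider the quadratic form $a_x^TG^{(x)}a_x$. Condition on the support of $a_x$, which has size at most $2d$. The Hanson–Wright inequality bounds the off-diagonal part of the form by $C(\log n)/\sqrt d$. By Bernstein's inequality, its diagonal part is within $\tilde o(1)$ of the average of $G^{(x)}_{ll}$ over the half opposite to $x$.

We have $G_{ll}-G_{ll}^{(x)}=G_{lx}^2/G_{xx}$ and $|G_{xx}|\ge1/9$, so deleting $x$ changes this average by $O(1/n)$. The two halves of the diagonal of $G$ have the same average $g_n$, because $EE^T$ and $E^TE$ have the same spectrum. Therefore
$$G_{xx}=\frac1{z-g_n}+\tilde o(1),\qquad g_n=\frac1{z-g_n}+\tilde o(1).$$

Let $\nu$ be the semicircle law on $[-2,2]$, and let $g=\int(z-t)^{-1}d\nu(t)$. Then $g$ is a fixed point of $w\mapsto1/(z-w)$, which is a strict contraction on $|w|\le1/3$. Hence $g_n$ and $G_{xx}$ equal $g+\tilde o(1)$. So does $G_{yy}^{(x)}$, since $G_{xy}=O(d^{-1/2})$ by (7) and (8). We obtain
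$$G_{xy}=g^2\mathcal A_{xy}+\frac{\tilde o(1)}{\sqrt d},\qquad g^2=zg-1=\int\frac{t\,d\nu(t)}{z-t}.$$

*Conclusion.* For a fixed polynomial $f$, Cauchy's formula now gives
$$f(\mathcal A)_{xy}=a_f\mathcal A_{xy}+\frac{\tilde o(1)}{\sqrt d},\qquad\frac1{2n}{\rm tr}f(\mathcal A)=\int f\,d\nu+\tilde o(1),$$
where $a_f=\int tf(t)\,d\nu(t)$. Note that $\int|t|\,d\nu=8/(3\pi)=1/\gamma$. Approximating $|t|$ uniformly on $[-3,3]$ proves the claim about $\|E\|_*$.

By approximating the sign function, choose an odd $f$ with $|f|\le1$ on $[-3,3]$ and $a_f\ge1/(\gamma+\delta)$. Let $Y$ be the upper right block of $\sqrt d\,f(\mathcal A)/a_f$, replaced by zero if some entry exceeds $2$ in size. Negating a row or column of $E$ does the same to $Y$, so $Y$ is sign-invariant. ∎

For a set $I$ of rows and a set $J$ of columns, define
$$\mathcal U(I,J)={\rm ran}\,U+{\rm span}\{e_i:i\in I\}+{\rm span}\{Ee_j:j\in J\},$$
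$$\mathcal V(I,J)={\rm ran}\,V+{\rm span}\{e_j:j\in J\}+{\rm span}\{E^Te_i:i\in I\}.$$
These subspaces depend only on the entries of $E$ outside $I^c\times J^c$. They remain incoherent on average on the other coordinates.

**Lemma 3.5.** *There is $\zeta_0=\tilde o(1)$ such that the following holds w.h.p. Whenever $|I|=|J|=\ell\le2\xi n$, and $I'\subset I^c$ has at most $\ell+1$ elements,*
$$\sum_{i\in I'}\|\Pi_{\mathcal U(I,J)}e_i\|^2\le\zeta_0(\ell+1).$$
*The same holds for $\mathcal V(I,J)$ and subsets of $J^c$.*

*Proof.* The case $\ell=0$ is incoherence, so let $\ell\ge1$. Let $F$ have the columns $Ee_j/\sqrt d$ for $j\in J$, and let $D$ have the columns $e_i$ for $i\in I$.

For fixed $J$, we have $\mathbb E\|F^TF-{\rm Id}\|_F^2\le\ell/d+\ell^2/n$. The Frobenius distance from $F$ to the set of contractions is at most $\|F^TF-{\rm Id}\|_F$. This distance is a convex, $d^{-1/2}$-Lipschitz function of $E$. Apply Lemma 2.2 with $u=C\sqrt{\ell\log n}$ and take a union bound. W.h.p., for every $J$ there is a contraction $F_0$ with $\|F-F_0\|_F^2=\tilde o(1)\ell$.

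Lemma 2.4(1), (2) and incoherence give $\|F\|_F^2=(1+\tilde o(1))\ell$ and
$$\|\Pi_{I\cup I'}F\|_F^2+\|PF\|_F^2+\|PD\|_F^2=\tilde o(1)\ell.$$
Put $O=[D,\ \Pi_{(I\cup I')^c}F_0]$ and $G=({\rm Id}-P)[D,\ F]$. The estimates above show that
$$\|O\|_F^2=(2-\tilde o(1))\ell,\qquad\|O-G\|_F^2=\tilde o(1)\ell.$$

The matrix $O$ is a contraction that vanishes on the rows in $I'$. Hence $\Pi_{I'}+OO^T\preceq{\rm Id}$. Let $\Pi$ project onto the range of $G$, which has dimension at most $2\ell$. Then
$${\rm tr}(\Pi\,\Pi_{I'})\le2\ell-\|\Pi O\|_F^2\le2\ell-\|O\|_F^2+\|O-G\|_F^2=\tilde o(1)\ell.$$
Finally, $\Pi_{\mathcal U(I,J)}=P+\Pi$ and ${\rm tr}(P\Pi_{I'})\le(\ell+1)/K$. Transposition gives the claim for $\mathcal V(I,J)$. ∎

The last lemma removes the leading singular values of a well-spread matrix, using a subspace from a short list.

**Lemma 3.6.** *There is a deterministic family $\mathfrak T$ of subspaces of dimension at most $2\xi^{11}n$, with $\log|\mathfrak T|\le C\xi^7nK\log n$, that has the following property. If*
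$$\|Z\|_1\le1,\qquad\|Z\|_{\rm line}\le\frac1{\xi n},\qquad\|Z\|_F^2\le\frac3{\xi nK},$$
*then some $\mathcal T\in\mathfrak T$ satisfies $\sum_{i\le m}\sigma_i(Z-\Pi_{\mathcal T}Z)\le3\xi/K$.*

*Proof.* Put $s=\lceil\xi^{11}n\rceil$ and $h=\xi^3/(nK)$. Let $\mathfrak T$ consist of all spans of $s$ integer vectors of $\ell_1$ norm at most $K\xi^{-4}$. Then $\log|\mathfrak T|\le sK\xi^{-4}\log(2n+1)$, as required.

Round the entries of $Z$ toward zero to multiples of $h$, and call the result $\hat Z$. We have $\|Z-\hat Z\|_F^2\le h$. So the $m$ leading singular values of $Z-\hat Z$ sum to at most $\sqrt{mh}\le\xi/K$. This settles the case $\hat Z=0$.

Otherwise, sample $s$ columns $z_j$ of $\hat Z$ independently, with probabilities $\pi_j=\|z_j\|^2/\|\hat Z\|_F^2$. Their span $\mathcal T$ lies in $\mathfrak T$. The average $T$ of the sampled matrices $z_jz_j^T/\pi_j$ satisfies
$$\mathbb E\|T-\hat Z\hat Z^T\|_F^2\le\|Z\|_F^4/s.$$
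Since $T$ vanishes on $\mathcal T^\perp$, some outcome has $\sum_i\sigma_i(\hat Z-\Pi_{\mathcal T}\hat Z)^4\le\|Z\|_F^4/s$. By Hölder's inequality, the $m$ leading singular values of this matrix sum to at most
$$(m/s)^{1/4}\sqrt m\,\|Z\|_F\le\xi^2\cdot\frac{\sqrt3}{\xi K}.$$
Adding the rounding error proves the lemma. ∎

We can now prove the main result of this section.

**Theorem 3.1.** *Fix $\delta>0$. W.h.p., every $H\in\mathbb R^{n\times n}$ satisfies*
$$\langle E,H\rangle\le\sqrt d\sum_{i\le m}\sigma_i(H_\perp)+\gamma\sqrt d\sum_{i>m}\sigma_i(H_\perp)+\delta N(H).$$

*Proof.* We remove the heaviest rows and columns of $H$ in groups of doubling size. The outliers on each group form a matrix of norm about $\sqrt d$. The groups will act on orthogonal subspaces, so their contributions add up to a single nuclear norm. The factor $\gamma$ is needed only for what remains.

**Step 1: an event that covers all orderings.** Let $k+1$ be the power of two in $(\xi n,2\xi n]$, and let $\ell$ range over $0,1,3,7,\dots,k$. A *configuration of level $\ell$* consists of sets $I,J$ of size $\ell$ and the following additional data.

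- If $\ell<k$, it includes sets $I^+\supset I$ and $J^+\supset J$ of size $2\ell+1$. We put $\mathcal T=\{0\}$ and $F=P_\Lambda E$, where $\Lambda=(I^c\times J^c)\setminus((I^+)^c\times(J^+)^c)$.
- If $\ell=k$, it includes a subspace $\mathcal T\in\mathfrak T$.

Let $R$ and $R'$ project onto the orthogonal complements of $\mathcal U(I,J)+\mathcal T$ and $\mathcal V(I,J)$. Put
$$\zeta=2(\zeta_0+2\xi^{10})^{1/2},\qquad L_\ell^2=\frac3{K(\ell+1)}.$$
Let $\mathcal Z$ be the set of matrices $Z$ supported on $I^c\times J^c$ such that
$$\|Z\|_1\le1,\qquad\|Z\|_F\le L_\ell,\qquad\sum_{i,j}|Z_{ij}|\big(\|e_i-Re_i\|+\|e_j-R'e_j\|\big)\le\zeta. \tag{9}$$
For $\ell<k$, define
$$\Psi_1=\max_{Z\in\mathcal Z}\langle F,Z-RZR'\rangle,\qquad\Psi_2=L_\ell\min_{\|F'\|\le(1+\delta)\sqrt d}\|F-F'\|_F.$$
For $\ell=k$, define
$$\Psi_3=\max_{Z\in\mathcal Z}\Big\{\langle E,Z\rangle-(\gamma+\delta)\sqrt d\,\|RZR'\|_*\Big\}.$$

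Fix a configuration and condition on the entries of $E$ outside $I^c\times J^c$. Then $R$, $R'$ and $\mathcal Z$ are fixed. Each $\Psi_a$ is a convex, $L_\ell$-Lipschitz function of the remaining entries.

The conditional median of $\Psi_1$ is at most $C\zeta\log n$, by Lemma 3.2 applied to $F$. The conditional median of $\Psi_2$ is zero, by Lemma 2.4(4).

For $\Psi_3$, replace the conditioned entries of $E$ by fresh independent ones, while keeping $R$, $R'$ and $\mathcal Z$ fixed. Let $Y$ be the matrix of Lemma 3.4 for the resulting copy of $E$. This copy agrees with $E$ on the support of every $Z\in\mathcal Z$. Hence, w.h.p., for all $Z\in\mathcal Z$,
$$\langle E,Z\rangle\le\tilde o(1)+\langle Y,RZR'\rangle+\langle Y-RYR',Z\rangle.$$
Lemmas 3.2 and 3.4 show that the conditional median of $\Psi_3$ is $\tilde o(1)$.

There are at most $n^{4\ell+2}$ configurations of level $\ell<k$. For these, apply Lemma 2.2 with $u^2=C(\ell+1)\log n$, so that $L_\ell u\le C\sqrt{(\log n)/K}$. There are at most $n^{2k}|\mathfrak T|$ configurations of level $k$. For these, take $u^2=C\xi^7nK\log n$, so that $L_ku\le C\xi^3\sqrt{\log n}$. A union bound shows that, w.h.p.,
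$$\Psi_1,\Psi_2,\Psi_3\le\tilde o(1)\quad\text{for all configurations.} \tag{10}$$
From now on we assume (10) and the conclusion of Lemma 3.5.

**Step 2: the configurations of $H$.** Normalize $N(H)=1$. Order the rows of $H$ by decreasing $\ell_1$ norm, and do the same for the columns. Let $I_\ell$ and $J_\ell$ be the first $\ell$ of each, and put $H^\ell=\Pi_{I_\ell^c}H\Pi_{J_\ell^c}$. Then $\|H^\ell\|_{\rm line}\le1/(\ell+1)$, and Lemma 3.1 gives
$$\|H^\ell\|_F^2=\langle H^\ell,H\rangle\le L_\ell^2.$$

At level $\ell<k$, use the configuration $(I_\ell,J_\ell,I_{2\ell+1},J_{2\ell+1})$. At level $k$, use $(I_k,J_k,\mathcal T)$, where $\mathcal T$ is given by Lemma 3.6 for $H^k$. We attach the subscript $\ell$ to the corresponding objects.

We check that $H^\ell\in\mathcal Z_\ell$. The $\ell_1$ norms $w_i$ of its rows vanish on $I_\ell$, are at most $1/(\ell+1)$, and sum to at most one. Lemma 3.5 therefore gives
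$$\sum_iw_i\|e_i-R_\ell e_i\|^2\le\zeta_0+\frac{\dim\mathcal T_\ell}{\ell+1}\le\frac{\zeta^2}4.$$
The same bound holds for the columns. The Cauchy–Schwarz inequality yields the last condition in (9).

By construction,
$$\langle E,H\rangle=\sum_{\ell<k}\langle F_\ell,H^\ell\rangle+\langle E,H^k\rangle. \tag{11}$$

**Step 3: the levels $\ell<k$.** Write $\mathcal U_\ell=\mathcal U(I_\ell,J_\ell)$ and $\mathcal V_\ell=\mathcal V(I_\ell,J_\ell)$. Let $\Delta_\ell$ project onto $\mathcal U_{2\ell+1}\cap\mathcal U_\ell^\perp$, and let $\Delta_\ell'$ project onto $\mathcal V_{2\ell+1}\cap\mathcal V_\ell^\perp$.

The columns of $F_\ell$ lie in $\mathcal U_{2\ell+1}$, and its rows lie in $\mathcal V_{2\ell+1}$. Thus $R_\ell F_\ell R_\ell'=\Delta_\ell F_\ell\Delta_\ell'$. The projector $\Delta_\ell$ annihilates ${\rm ran}\,U$ and the coordinates in $I_\ell$, and similarly for $\Delta_\ell'$. Thus $\Delta_\ell H^\ell\Delta_\ell'=\Delta_\ell H_\perp\Delta_\ell'$, and this matrix has Frobenius norm at most $L_\ell$. Using first $\Psi_1$ and then $\Psi_2$ in (10), we get
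$$\langle F_\ell,H^\ell\rangle\le\langle F_\ell,\Delta_\ell H_\perp\Delta_\ell'\rangle+\tilde o(1)\le(1+\delta)\sqrt d\,\|\Delta_\ell H_\perp\Delta_\ell'\|_*+\tilde o(1). \tag{12}$$

**Step 4: the last level.** Put $D=R_kH^kR_k'=R_kH_\perp R_k'$. The first expression and the choice of $\mathcal T$ give $\sum_{i\le m}\sigma_i(D)\le3\xi/K$. The second gives $t_m(D)\le t_m(H_\perp)$. Hence $\|D\|_*\le t_m(H_\perp)+3\xi/K$. Writing $\gamma+\delta=(1+\delta)+(\gamma-1)$ in the bound on $\Psi_3$, we obtain
$$\langle E,H^k\rangle\le(1+\delta)\sqrt d\,\|D\|_*+(\gamma-1)\sqrt d\,t_m(H_\perp)+\tilde o(1). \tag{13}$$

The projectors $\Delta_\ell$ and $R_k$ are mutually orthogonal, as are $\Delta_\ell'$ and $R_k'$. By pinching,
$$\sum_{\ell<k}\|\Delta_\ell H_\perp\Delta_\ell'\|_*+\|D\|_*\le\|H_\perp\|_*.$$
There are $O(\log n)$ levels, so (11)–(13) give
$$\langle E,H\rangle\le(1+\delta)\sqrt d\,\|H_\perp\|_*+(\gamma-1)\sqrt d\,t_m(H_\perp)+\tilde o(1).$$
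Finally, $\sqrt d\|H_\perp\|_*\le\sqrt\alpha$. Replacing $\delta$ by $\delta/(2\sqrt\alpha)$ completes the proof. ∎

## 4 Exact Recovery with Weighted Norms

The function $\|\cdot\|_c$ is not convex in general. The following global inequality takes the place of a subgradient bound.

**Lemma 4.1.** *For all $H$,*
$$\|X^*+H\|_c\ge\|X^*\|_c+\|H_\perp\|_c-c_r\|U^THV\|_*.$$

*Proof.* Put $X=X^*+H$, and let $Z$ be a best approximation of $X$ of rank at most $j$. Since $X_\perp=H_\perp$, pinching gives
$$t_j(X)=\|X-Z\|_*\ge\|PXQ-PZQ\|_*+\|H_\perp-Z_\perp\|_*\ge t_j(PXQ)+t_j(H_\perp).$$
For finite coefficients, $\|\cdot\|_c=\sum_{j=0}^{n-1}(c_{j+1}-c_j)t_j$ with $c_0=0$. Hence $\|X\|_c\ge\|PXQ\|_c+\|H_\perp\|_c$. Infinite coefficients follow by a monotone limit.

Both $PXQ$ and $X^*$ have rank at most $r$. Mirsky's inequality therefore gives $\|PXQ\|_c\ge\|X^*\|_c-c_r\|PHQ\|_*$. ∎

**Theorem 4.1.** *Assume (4) and fix $\theta\in(0,1)$. W.h.p., the following hold simultaneously for all $\lambda$, $p$ and $W$.*

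1. *If*
$$c_1\ge(1+\theta)\sqrt d,\qquad c_r\le(1-\theta)K,\qquad c_{m+1}\ge(1+\theta)\frac{3\pi}8\sqrt d, \tag{14}$$
*then $X^*$ is the unique minimizer of (3) for every admissible $S^*$.*
2. *If $c_1\le(1-\theta)\sqrt d$, then $X^*$ is not a minimizer for $S^*=\tau E$ whenever $\tau>\tau_0:=2\sigma_1\|u_1\|_1\|v_1\|_1/(\theta d)$.*
3. *If $c_r>\|u_r\|_1\|v_r\|_1$, then $X^*$ is not a minimizer for any $S^*$. For a block matrix, this condition is $c_r>K$.*
4. *If $c_n\le(1-\theta)\frac{3\pi}8\sqrt d$, then $X^*$ is not a minimizer for $S^*=\tau E$ with any $\tau>0$.*

*Proof.* **Conclusion (1).** On $\Gamma$ we have $|S^*_{ij}-H_{ij}|\ge|S^*_{ij}|-E_{ij}H_{ij}$. Together with Lemma 4.1, this gives
$$\Phi(X^*+H)-\Phi(X^*)\ge\big(\|H_\perp\|_c-\langle E,H\rangle\big)+\big(\|P_{\Gamma^c}H\|_1-c_r\|U^THV\|_*\big).$$
Apply Theorem 3.1 to the first bracket and (6) to the second. By (14), their sum is at least
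$$\theta\sqrt d\,\|H_\perp\|_*+\theta\|P_{\Gamma^c}H\|_1-(\delta+\tilde o(1))N(H).$$
By (5), this is positive for all $H\ne0$ once $\delta$ is small in terms of $\theta$ and $\alpha$.

**Conclusion (2).** Let $d_1=(1+o(1))d$ be the number of nonzero entries in the first row of $E$. Replace the leading component of $X^*$ by the outliers of that row:
$$X=X^*-\sigma_1u_1v_1^T+\tau e_1e_1^TE.$$
Weyl's inequalities give $\sigma_1(X)\le\sigma_1+\tau\sqrt{d_1}$, and $\sigma_j(X)\le\sigma_j(X^*)$ for $j\ge2$. Hence
$$\Phi(X)-\Phi(X^*)\le c_1\tau\sqrt{d_1}-\tau d_1+\sigma_1\|u_1\|_1\|v_1\|_1\le\frac{\theta d}2(\tau_0-\tau)<0.$$

**Conclusion (3).** Deleting $\sigma_ru_rv_r^T$ from $X^*$ lowers the penalty by $c_r\sigma_r$. It raises the loss by at most $\sigma_r\|u_r\|_1\|v_r\|_1$.

**Conclusion (4).** Mirsky's inequality and Lemmas 2.4(1) and 3.4 give
$$\Phi(M)-\Phi(X^*)\le\tau\big(c_n\|E\|_*-\|E\|_1\big)\le-(\theta-o(1))\tau nd<0.\qquad∎$$

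The conditions (14) are therefore sharp whenever $c_{m+1}=c_n$. This includes every weight matrix of width $p\le m$. It also includes all full-width weights that are constant after index $m$. The first and third conditions are then necessary for every $X^*$, and the second is necessary for block matrices.

For a block matrix, $\tau_0=2\|X^*\|_\infty/(\theta\alpha)$. So the failures need only outliers comparable to the largest entry of $X^*$.

The other three models of [10] minimize $\sum_{i\le p}\phi_i(\sigma_i(X))+\|M-X\|_1$ over matrices of rank at most $p$. Up to additive constants, their penalties are
$$\phi_i(t)=\lambda(t/W_{ii})^q\quad\big(q=\tfrac12,\tfrac23\big),\qquad\phi_i(t)=\lambda\log\big(1+(t/W_{ii})^{1/2}/\epsilon\big).$$
No analogue of Conclusion (1) holds for them.

**Theorem 4.2.** *Let $X^*\ne0$, and let $S^*$ have a single nonzero entry, of size $\tau$. If $\tau$ is large enough in terms of $X^*$, then $X^*$ minimizes none of these three models, for any $\lambda$, $W$ and $\epsilon$.*

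*Proof.* Suppose that $X^*$ is a minimizer. Comparison with $X=0$ gives $\phi_1(\sigma_1)\le\|X^*\|_1$. In all three cases, $\phi_1(t)/t^{2/3}$ is nonincreasing. Comparison with $X=X^*-\sigma_1u_1v_1^T+S^*$, as in Conclusion (2), now gives
$$\tau\le n\sigma_1+\phi_1(\sigma_1+\tau)\le n\sigma_1+\|X^*\|_1(1+\tau/\sigma_1)^{2/3}.$$
This is false for large $\tau$. ∎

## 5 Thresholds and the Reweighting Algorithm

We now compare weight matrices, giving each its best value of $\lambda$. For each $n$, fix the singular values of $X^*$, with a constant ratio $\kappa=\sigma_1/\sigma_r$.

**Definition 5.1.** A weight matrix $W$ has *threshold* $\alpha^*$ if both of the following hold.

- For $\alpha<\alpha^*$, there is a $\lambda$ such that each $K$-incoherent matrix with these singular values is, w.h.p., the unique minimizer of (3) for all admissible $S^*$.
- For $\alpha>\alpha^*$, there are such a matrix and a number $\tau$ for which, w.h.p., no $\lambda$ makes it a minimizer when $S^*=\tau E$.

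**Theorem 5.1.** *Put $w_i=W_{ii}$ for $i\le p$ and $w_i=0$ for $i>p$. Suppose that $w_{m+1}=w_n$ or $w_{m+1}\le w_1/\gamma$. Then $W$ has threshold*
$$\alpha^*=\left(\frac{w_r}{\max\{w_1,\ \gamma w_{m+1}\}}\right)^2,$$
*provided this number does not depend on $n$. In particular:*

1. *The convex model (1) has threshold $64/(9\pi^2)$.*
2. *Equal weights with $r\le p\le m$ have threshold $1$. At any width, so do the weights $w_i=1$ for $i\le r$ and $w_i=1/2$ for $r<i\le p$. No weights have a larger threshold.*
3. *The weights $w_i=\max\{\sigma_i(X^*),\epsilon\}$, $i\le p$, with $\epsilon\le\sigma_r/2$, have threshold $1/\kappa^2$ at any width.*

*Proof.* Let $w=\max\{w_1,\gamma w_{m+1}\}$, so that $w\sqrt d=\sqrt{\alpha/\alpha^*}\,w_rK$. If $\alpha<\alpha^*$, then $\lambda=(1+\theta)w\sqrt d$ satisfies (14) for small $\theta$.

If $\alpha>\alpha^*$, define $\theta$ by $w_rK=(1-\theta)w\sqrt d$. Take a block matrix and $\tau>\tau_0$. For $\lambda>w_rK$, Theorem 4.1(3) applies. Otherwise $\lambda\le(1-\theta)w\sqrt d$. If $w=w_1$, then Theorem 4.1(2) applies. If not, then $w=\gamma w_n$ by hypothesis, and Theorem 4.1(4) applies.

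The three special cases follow by substitution. Finally, let $\alpha>1$ and let the weights be arbitrary. Then either $c_r>K$ or $c_1\le K=\sqrt{d/\alpha}$, so the block matrix again fails. ∎

Thus the true singular values improve on the nuclear norm if and only if $\kappa<3\pi/8$. The largest possible gain in outlier density is a factor $9\pi^2/64\approx1.39$, and restricting the width already achieves it. For $\kappa=10$, the true singular values tolerate one hundredth of the density that equal weights tolerate at a width $p\le m$.

Consider now the reweighting scheme of [10, Algorithm 2], with each subproblem solved globally.

**Corollary 5.1.** *Let $r\le p\le m$, $\epsilon\le\sigma_r/2$ and $\kappa^{-2}<\alpha<1$. Let $X^*$ be a block matrix, and let $S^*=C\|X^*\|_\infty E$ with $C=C(\alpha,\kappa)$ large. W.h.p., the first pass with $\lambda=(K+\sqrt d)/2$ returns $X^*$, and the second pass does not return $X^*$ for any value of $\lambda$.*

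*Proof.* The first pass uses $W={\rm Id}$ and satisfies (14) for small $\theta$. The second pass therefore uses the true singular values as weights. The proof of Theorem 5.1 shows that it fails for every $\lambda$ once $\tau>2\|X^*\|_\infty/(\theta\alpha)$, where $\theta=1-1/(\kappa\sqrt\alpha)$. ∎

The failure is not confined to block matrices. We always have $\|u_r\|_1\|v_r\|_1\le n$. So Theorem 4.1(2) and (3) show that, for large outliers, no matrix with $\sigma_1/\sigma_r\ge2n/\sqrt d$ and $\sigma_r\ge\epsilon$ is a fixed point of the scheme.

Theorem 4.1 also gives a remedy. For $p\le m$ and $\alpha<1$, clip each coefficient $\lambda/W_{ii}$ to the interval $[(1+\theta)\sqrt d,\ (1-\theta)K]$ in every pass, with $\theta$ small. Clipping preserves the order of the coefficients and enforces (14). Then w.h.p. every pass returns $X^*$.

These results concern global minimizers, with all entries observed and random error signs. We do not claim that ADMM finds those minimizers. The sharp third condition for weights that keep varying beyond index $m$ remains open.
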